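# On adaptive sampling for estimating coalitional values of games with non-negative marginal contributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many coalitions must be evaluated to estimate a coalitional value for all $n$ players of a game with a priori unions, with error below $\varepsilon$ and confidence $1-\alpha$. We assume that marginal contributions to compatible coalitions are non-negative and that $v(N)=1$. The bounds for stratified sampling then give order $n\varepsilon^{-2}\ln(n/\alpha)$. For the Banzhaf–Owen value we reduce this to order $\varepsilon^{-2}(\ln n+\ln M\ln(M/\alpha))$, where $M=2+\min\{m^*,1/\varepsilon\}$ and $m^*$ is the number of unions with at least two players. This order is optimal on that class of games, among all procedures, whenever $\varepsilon$ is small, $\alpha\le1/4$ and $\varepsilon^{-2}\ln(1/\alpha)\le2^{\sqrt{m^*}/2}$. For the Owen value we obtain an upper bound whose leading term, as $\varepsilon\to0$, is that of a single player.

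**Keywords** Games with a priori unions · Banzhaf–Owen value · Owen value · Adaptive sampling · Lower bounds

## 1 Introduction

When players are organized in unions, two standard measures of their importance are the *Owen value* (Owen, 1977) and the *Banzhaf–Owen value* (Owen, 1982). Both average exponentially many marginal contributions, so in large games they are usually estimated. The cost of an estimate can be measured by the number of coalitions whose worth is evaluated.

Sampling for this purpose goes back to Mann and Shapley (1960), and error bounds without unions were given by Bachrach et al. (2010) and Maleki (2015). Games with unions were treated by Saavedra-Nieves et al. (2018) and Saavedra-Nieves and Fiestras-Janeiro (2021). Our starting point is Saavedra-Nieves (2023, Propositions 3.2 and 3.5). There, a stratified sample of $w_i^2\ln(2/\alpha)/(2\varepsilon^2)$ marginal contributions, of range $w_i$, estimates either value for one player $i$. In a voting game, covering all players in this way takes about $n\varepsilon^{-2}\ln(2n/\alpha)$ evaluations.

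Without unions, one evaluation can serve all players. Wang and Jia (2023) estimate the Banzhaf value of a game with worths in $[0,1]$ from $O(\varepsilon^{-2}\ln(n/\alpha))$ evaluations, and Li et al. (2026) give Euclidean bounds for a range of semivalues. The Banzhaf–Owen value restricted to a union is the Banzhaf value of an auxiliary game (Laruelle and Valenciano, 2004). These estimators can therefore be applied union by union, at a cost of $O((m^*+1)\varepsilon^{-2}\ln(n/\alpha))$. This is the best earlier bound that we know, and it is linear in $n$ when unions are small. For the Shapley value of weighted majority games, Ushioda et al. (2021) show that $O(\varepsilon^{-2}\ln(2/\alpha))$ random orders suffice for all players. Locating the pivot of each order by bisection would cost a further factor $\log_2 n$.

Our aim is to remove the linear dependence on the numbers of players and unions. We assume that marginal contributions to compatible coalitions are non-negative and that $v(N)=1$. After scaling, this covers the voting, bankruptcy and airport games of Saavedra-Nieves (2023). We prove the following.

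- The Banzhaf–Owen value of all players can be estimated with a number of evaluations of order
$$\Lambda=\frac{\ln n+\ln M\,\ln(M/\alpha)}{\varepsilon^2},\qquad M=2+\min\{m^*,1/\varepsilon\}.\tag{1}$$
- If $\varepsilon$ is small, $\alpha\le1/4$ and $\varepsilon^{-2}\ln(1/\alpha)\le2^{\sqrt{m^*}/2}$, no procedure improves on this order. In the same range, dropping the sign assumption forces order at least $m^*\varepsilon^{-2}\ln(m^*/\alpha)$.
- The Owen value of all players can be estimated with $O(\varepsilon^{-2}\ln(2/\alpha)+\varepsilon^{-1}\ln n\,\ln(2/(\varepsilon\alpha)))$ evaluations.

The upper bound (1) rests on increasing chains of unions. Ron et al. (2011) used such chains to detect swings of a monotone Boolean function, and Rubinfeld and Vasilyan (2019) combined them with bisection to sample swings. Here each union enters the chain at a rate given by its estimated power, which controls all the variances at once. For the lower bound we construct a monotone function with many swings, for which swings of different unions cost logarithmically many evaluations each.

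Section 2 fixes the notation. Section 3 presents the procedures and bounds their errors. Section 4 proves the lower bounds, and Section 5 discusses the scope of the results.

## 2 On coalitional values and their estimation

Let $(N,v,P)$ be a TU-game with $n$ players, $v(\emptyset)=0$, and a partition $P=\{P_1,\dots,P_m\}$ of $N$ into unions. Write $[m]=\{1,\dots,m\}$, $p_k=|P_k|$, $m^*=|\{k:p_k\ge2\}|$ and $P_R=\bigcup_{l\in R}P_l$. A coalition *splits* a union if it contains some but not all of its members. It is *compatible* if it splits at most one union.

For $i\in P_k$, $R\subseteq[m]\setminus\{k\}$ and $S\subseteq P_k\setminus\{i\}$, put
$$x(R,S)_i=v(P_R\cup S\cup\{i\})-v(P_R\cup S).$$
The *Banzhaf–Owen value* $BzO_i$ is the mean of $x(R,S)_i$ for independent uniform $R$ and $S$. A *random compatible order* is obtained by ordering the unions, and the players within each union, uniformly and independently. The *Owen value* $O_i$ is the mean marginal contribution of $i$ to its predecessors in such an order.

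We call the game *$P$-monotone* if all $x(R,S)_i$ are non-negative, and we denote by $\mathcal G(P)$ the class of $P$-monotone games with $v(N)=1$. It contains all monotone simple games. For $v\in\mathcal G(P)$, the quotient game $f(R)=v(P_R)$ satisfies
$$0\le f(R)\le v(P_R\cup S)\le f(R\cup\{k\})\le1\qquad(k\notin R,\ S\subseteq P_k).\tag{2}$$
If an arbitrary game has known bounds $x(R,S)_i\ge d_i$, subtracting the additive game $(d_i)$ makes it $P$-monotone and shifts both values by $d_i$. Our upper bounds then apply with the error measured in units of $v(N)-\sum_id_i$.

A *procedure* knows $P$, evaluates coalitions adaptively and possibly at random, and returns a vector. Its *cost* is the largest number of evaluations in any run. Given $\varepsilon,\alpha\in(0,1)$, it is *$(\varepsilon,\alpha)$-accurate* on a class if, for each game in the class, all $n$ absolute errors are below $\varepsilon$ with probability at least $1-\alpha$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

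For a function $u:2^D\to[0,1]$, let $Bz_k(u)$ be the Banzhaf value of $k\in D$, that is, the mean of $u(S\cup\{k\})-u(S)$ over $S\subseteq D\setminus\{k\}$. Put $\chi_k(S)=1$ if $k\in S$ and $\chi_k(S)=-1$ otherwise. For uniform $S\subseteq D$,
$$Bz_k(u)=\mathbb E[(2u(S)-1)\chi_k(S)],\qquad\sum_{k\in D}Bz_k(u)^2\le1.\tag{3}$$
The second relation is Bessel's inequality, since the $\chi_k$ are orthonormal.

We use two concentration inequalities. If the real variables $V_t$ are independent and $|V_t|\le b_t$, then (Hoeffding, 1963)
$$\mathbb P\Big(\Big|\sum_t(V_t-\mathbb EV_t)\Big|\ge\eta\Big)\le2\exp\Big(-\frac{\eta^2}{2\sum_tb_t^2}\Big).\tag{4}$$
If $\bar V$ is the mean of $\ell$ independent copies of a Euclidean vector $V$ with $\|V-\mathbb EV\|\le b$ and $\mathbb E\|V-\mathbb EV\|^2\le\varsigma^2$, then in any dimension
$$\mathbb P(\|\bar V-\mathbb EV\|\ge\eta)\le2\exp\Big(-\frac{\ell\eta^2}{2\varsigma^2+2b\eta/3}\Big).\tag{5}$$
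This is the Bernstein form of Pinelis (1994, Theorem 3.4).

## 3 Adaptive sampling procedures to estimate coalitional values

Throughout this section $v\in\mathcal G(P)$. Both procedures begin with a pilot sample, and both evaluate only compatible coalitions.

### 3.1 Description of the sampling algorithms

Draw a random compatible order and an independent uniform $U\in(0,1]$. The *pivot* is the first player whose arrival raises the worth to at least $U$. The worth is non-decreasing along the order, so the pivot is $i$ with probability $O_i$, and bisection finds it with $\lceil\log_2n\rceil$ evaluations.

Given $H\subseteq N$, we can instead bisect among the initial segments that end just before or just after a member of $H$. With $\lceil\log_2(2|H|+1)\rceil$ evaluations, this identifies the pivot if it is in $H$ and otherwise shows that it is not.

**Procedure 3.1** (Owen value)

1. Draw $\lceil8\varepsilon^{-1}\ln(2/(\varepsilon\alpha))\rceil$ independent pivots, and let $\tilde O_i$ be the relative frequency of $i$.
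2. For $1\le j\le\lceil\log_2(2/\varepsilon)\rceil$, put $H_j=\{i:2^{-j}<\tilde O_i\le2^{1-j}\}$. Draw $\ell_j=\lceil11\cdot2^{-j}\varepsilon^{-2}\ln(4^{j+1}/\alpha)\rceil$ new pivots, identifying only those in $H_j$. Estimate each $i\in H_j$ by its relative frequency in this sample.
3. Estimate the remaining players by $0$.

The Banzhaf–Owen value is not a distribution of pivots, so it requires a different design.

**Procedure 3.2** (Banzhaf–Owen value)

1. Draw $\ell_0=\lceil32\varepsilon^{-2}\ln(8m/\alpha)\rceil$ independent uniform sets $R\subseteq[m]$, and let $\hat\beta_k$ be the sample mean of $(2f(R)-1)\chi_k(R)$. If $P_k=\{i\}$, estimate $i$ by $\hat\beta_k$.
2. Put $H=\{k:p_k\ge2,\ \hat\beta_k\ge3\varepsilon/4\}$. Let $a_k=\frac23\hat\beta_k$ for $k\in H$ and $a_k=0$ otherwise. If $H=\emptyset$ or $\sum_ka_k^2>1$, go to Step 5. Otherwise set
$$\ell=\lceil35\varepsilon^{-2}\ln(16|H|/\alpha)\rceil,\qquad s=\lceil48\varepsilon^{-2}\ln(4n/\alpha)/\ell\rceil.$$
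3. Independently for $t=1,\dots,\ell$, draw independent uniform variables $Z_1,\dots,Z_m\in[-1,1]$ and $U_t\in(0,1]$, and form the chain
$$R(\tau)=\{l:Z_l\le\tau a_l\},\qquad-1\le\tau\le1.$$
Only members of $H$ enter it, almost surely one at a time. A *step* $(R,k)$ is a passage from $R$ to $R\cup\{k\}$. Find by bisection the step $(R_t,k_t)$ with $f(R_t)<U_t\le f(R_t\cup\{k_t\})$, if there is one. In that case draw independent uniform sets $S_{t1},\dots,S_{ts}\subseteq P_{k_t}$, and evaluate on them the function $u_t(S)=\mathbf 1\{v(P_{R_t}\cup S)\ge U_t\}$.
4. For $k\in H$ and $i\in P_k$, return
$$\widehat{BzO}_i=\frac1{\ell s}\sum_{t:\,k_t=k}W(R_t,k)\sum_{h=1}^s(2u_t(S_{th})-1)\chi_i(S_{th}),$$
where
$$\frac1{W(R,k)}=\frac{a_k}2\int_{-1}^1\prod_{l\ne k}\big(1+\tau a_l\chi_l(R)\big)\,d\tau .$$
5. Estimate the remaining players by $0$.

The integrand is a polynomial of degree less than $|H|$, so the weights are computed exactly in polynomial time and without further evaluations.

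### 3.2 Error analysis of the Owen value estimator

**Proposition 3.3** *Procedure 3.1 is $(\varepsilon,\alpha)$-accurate for the Owen value on $\mathcal G(P)$, and its cost is at most*
$$C\Big(\frac{\ln(2/\alpha)}{\varepsilon^2}+\frac{\ln n\,\ln(2/(\varepsilon\alpha))}{\varepsilon}\Big).$$

*Proof* At most $1/\varepsilon$ players have $O_i\ge\varepsilon$. A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff's bound). Hence, with probability at least $1-\alpha/2$, every player satisfies $O_i<\max\{\varepsilon,2\tilde O_i\}$. Condition on such a pilot sample.

A player in no $H_j$ has $\tilde O_i\le\varepsilon/2$, and so $O_i<\varepsilon$. If $i\in H_j$, then $O_i\le2^{2-j}$, because $\varepsilon<2^{2-j}$. By (5), its error reaches $\varepsilon$ with probability at most
$$2\exp(-2^j\ell_j\varepsilon^2/11)\le2\alpha4^{-j-1}.$$
Since $|H_j|<2^j$, these probabilities sum to at most $\alpha/2$.

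Step 1 contributes the second term of the cost. Step 2 costs at most $\sum_j(j+1)\ell_j\le C\varepsilon^{-2}\ln(2/\alpha)$. □

### 3.3 Error analysis of the Banzhaf–Owen value estimator

The next result shows that the chain reaches every step, however atypical, with a sufficiently large probability.

**Proposition 3.4** *Suppose that $\sum_la_l^2\le1$, $k\in H$ and $R\subseteq[m]\setminus\{k\}$. The chain contains the step $(R,k)$ with probability $2^{1-m}/W(R,k)$, and $W(R,k)\le4/(\pi a_k)$.*

*Proof* The entry time of $k$ has density $a_k/2$ on $(-1,1)$. At time $\tau$, each other union $l$ is present independently with probability $(1+\tau a_l)/2$. This gives the first claim.

Pair $\tau$ with $-\tau$ and apply the arithmetic–geometric mean inequality. Since $\prod_l(1-\tau^2a_l^2)\ge1-\tau^2$,
$$\frac1{a_kW(R,k)}\ge\int_0^1\prod_{l\ne k}(1-\tau^2a_l^2)^{1/2}\,d\tau\ge\int_0^1\sqrt{1-\tau^2}\,d\tau=\frac\pi4.\qquad\square$$

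**Theorem 3.5** *For every partition $P$ and all $\varepsilon,\alpha\in(0,1)$, Procedure 3.2 is $(\varepsilon,\alpha)$-accurate for the Banzhaf–Owen value on $\mathcal G(P)$. Its cost is at most $C\Lambda$, with $\Lambda$ as in (1).*

*Proof* *Cost.* If Step 3 is reached, then $a_k\ge\varepsilon/2$ on $H$ and $\sum_k a_k^2\le1$. Thus $|H|\le\min\{m^*,4/\varepsilon^2\}$. The cost is at most
$$\ell_0+\ell\lceil\log_2(|H|+2)\rceil+\ell s,$$
and $\ell s\le\ell+48\varepsilon^{-2}\ln(4n/\alpha)$. This is at most $C\Lambda$.

*The pilot sample.* Put $\beta_k=Bz_k(f)$. By (3) and (4), with probability at least $1-\alpha/4$ we have $|\hat\beta_k-\beta_k|<\varepsilon/4$ for all $k$. Condition on such a pilot sample.

If $P_k=\{i\}$, then $BzO_i=\beta_k$, and the estimate is accurate. If $p_k\ge2$ and $k\notin H$, then (2) gives $0\le BzO_i\le\beta_k<\varepsilon$ for $i\in P_k$, so $0$ is accurate. For $k\in H$ we have
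$$\beta_k>\varepsilon/2,\qquad a_k\le\beta_k\le2a_k.$$
Hence $\sum_k a_k^2\le1$ by (3), and Proposition 3.4 gives $W(R,k)\le3/\beta_k$.

*The chains.* Fix $k\in H$. If $k_t=k$, put $\xi_t=W(R_t,k)$ and $V_t=\xi_tBz(u_t)\in\mathbb R^{P_k}$. Otherwise, including when no step is found, let both be zero.

A step $(R,k)$ of the chain is selected exactly when $f(R)<U_t\le f(R\cup\{k\})$. Proposition 3.4 therefore gives $\mathbb E\xi_t=\beta_k$. For $U$ outside that interval, the function $u_{R,U}(S)=\mathbf 1\{v(P_R\cup S)\ge U\}$ is constant on $2^{P_k}$, by (2). Since $\int_0^1u_{R,U}(S)\,dU=v(P_R\cup S)$, it follows that
$$\mathbb EV_t=2^{1-m}\sum_{R\not\ni k}\int_0^1Bz(u_{R,U})\,dU=(BzO_i)_{i\in P_k}.$$

By (3), $\|V_t\|\le\xi_t\le3/\beta_k$, and so $\mathbb E\|V_t\|^2\le\mathbb E\xi_t^2\le3$. Both $\xi_t$ and $V_t$ differ from their means by at most $4/\beta_k\le8/\varepsilon$. By (5), each of the inequalities
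$$\|\bar V-\mathbb EV_1\|<\varepsilon/2,\qquad|\bar\xi-\beta_k|<\varepsilon/2\tag{6}$$
fails with probability at most $2e^{-\ell\varepsilon^2/35}\le\alpha/(8|H|)$. Thus (6) holds for all $k\in H$ with probability at least $1-\alpha/4$.

*The samples inside the unions.* Condition on chains and levels $U_t$ that satisfy (6) for all $k\in H$. Then
$$\sum_t\xi_t^2\le\frac3{\beta_k}\,\ell\Big(\beta_k+\frac\varepsilon2\Big)\le6\ell.$$
For $i\in P_k$, the estimator is a sum of independent terms bounded by $\xi_t/(\ell s)$, with $s$ terms for each $t$. Its conditional mean is $\bar V_i$, by (3). Hence (4) gives
$$\mathbb P\big(|\widehat{BzO}_i-\bar V_i|\ge\varepsilon/2\big)\le2e^{-\ell s\varepsilon^2/48}\le\frac\alpha{2n}.$$
Together with (6), this bounds all errors by $\varepsilon$. The total probability of failure is at most $\alpha/4+\alpha/4+\alpha/2$. □

## 4 Optimality analysis

The Banzhaf–Owen value can be computed exactly with finitely many evaluations, so a lower bound must restrict the accuracy. We assume
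$$\varepsilon\le\varepsilon_0,\qquad\alpha\le1/4,\qquad\varepsilon^{-2}\ln(1/\alpha)\le2^{\sqrt{m^*}/2},\tag{7}$$
where $\varepsilon_0$ is a sufficiently small absolute constant. In particular, $m^*$ and $n$ are large.

**Theorem 4.1** *Let $P$, $\varepsilon$ and $\alpha$ satisfy (7). Consider a procedure of cost $Q$ for the Banzhaf–Owen value, which may evaluate any coalitions.*

*(a) If it is $(\varepsilon,\alpha)$-accurate on monotone simple games, then $Q\ge c\,\varepsilon^{-2}\ln(n/\alpha)$.*

*(b) If it is $(\varepsilon,\alpha)$-accurate on the $\{0,1\}$-valued games in $\mathcal G(P)$, then $Q\ge c\,\varepsilon^{-2}\ln M\ln(M/\alpha)$.*

*(c) If it is $(\varepsilon,\alpha)$-accurate on all $\{0,1\}$-valued games with $v(N)=1$, then $Q\ge c\,m^*\varepsilon^{-2}\ln(m^*/\alpha)$.*

Parts (a) and (b), together with Theorem 3.5, determine the optimal cost.

**Corollary 4.2** *Under (7), the least cost of an $(\varepsilon,\alpha)$-accurate procedure for the Banzhaf–Owen value on $\mathcal G(P)$ lies between $c\Lambda$ and $C\Lambda$.*

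### 4.1 A reduction to the recovery of signs

We first combine many games into one, so that each evaluation concerns only one of them. The device is the random formula of Talagrand (1996), used as a selector as in Chen et al. (2017).

Call the $m_0=\lfloor m^*/2\rfloor$ smallest unions *address unions*, and let $N'$ be the set of the other players. Then $|N'|\ge n/2$, and $N'$ contains at least $m^*/2$ unions with two or more players. Put $w=\lfloor\sqrt{m_0}\rfloor$.

**Proposition 4.3** *For large $m_0$ there are $J\ge2$ sets $A_1,\dots,A_J$, each of $w$ address unions, with the following property. Let $\omega_j$ be the probability that a uniform set of address unions includes $A_j$ and no $A_{j'}$ with $j'\ne j$. Then $\omega_j\le2^{-w}$ and $\omega:=\sum_j\omega_j\ge e^{-3}/32$.*

*Proof* The first bound is immediate. For the second, choose the $A_j$ independently and uniformly. A set of size $h$ includes a given one with probability $p(h)=\binom hw/\binom{m_0}w$.

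Put $h_0=\lceil m_0/2\rceil$. For $h\ge h_0$ we have $p(h+1)/p(h)\le1+3w/m_0$, so $p(h_0+w)\le e^3p(h_0)$. Take $J=\lfloor1/(2p(h_0+w))\rfloor$, which is large. For $h_0\le h\le h_0+w$ we then have $e^{-3}/4\le Jp(h)\le1/2$. A set of such a size includes exactly one $A_j$ with probability
$$Jp(h)(1-p(h))^{J-1}\ge e^{-3}/8.$$
A uniform set has such a size with probability at least $1/4$. Hence $\mathbb E\omega\ge e^{-3}/32$, and some choice attains this bound. □

Given $v_1,\dots,v_J:2^{N'}\to\{0,1\}$, define their *composition* $v$ as follows. Count the indices $j$ for which a coalition $T$ contains all the unions of $A_j$. Set $v(T)=0$ if there is none, $v(T)=v_j(T\cap N')$ if $j$ is the only one, and $v(T)=1$ if there are several.

Then $v(\emptyset)=0$ and $v(N)=1$. The composition inherits monotonicity, and also $P$-monotonicity, from the $v_j$. For $i\in N'$,
$$BzO_i(v)=\sum_j\omega_jBzO_i(v_j),$$
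where the values on the right refer to the unions in $N'$.

In each construction we select $r$ disjoint pairs $k^+,k^-$ of players in $N'$, for $k\in[r]$. The function $v_j$ depends on a row $\sigma_j\in\{\pm1\}^r$ of a sign matrix $\sigma$, and possibly on an auxiliary random object. These objects are independent of each other and of $\sigma$. We arrange that
$$BzO_{k^+}(v_j)-BzO_{k^-}(v_j)=\gamma_{jk}\sigma_{jk},\tag{8}$$
where $\gamma_{jk}\in[0,1]$ depends only on the $j$th auxiliary object and has mean $\gamma>0$.

Put $\delta=4\varepsilon/(\omega\gamma)$. Draw $\theta\in\{\pm1\}^r$ uniformly and, given $\theta$, draw the $\sigma_{jk}$ independently with mean $\delta\theta_k$. The next proof follows the method used for estimation under communication constraints (Zhang et al., 2013; Acharya et al., 2023).

**Proposition 4.4** *Assume (7), (8), $16\le r\le\max\{m^*,1/\varepsilon\}$ and $\delta\le1/6$. Consider a procedure that is $(\varepsilon,\alpha)$-accurate on the resulting compositions. Suppose that, with probability at least $1-\alpha/2$, it can be simulated from the auxiliary objects and at most $K$ yes/no questions, each about a single row of $\sigma$. Then*
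$$K\ge c\,r\gamma^2\varepsilon^{-2}\ln(r/\alpha).$$

*Proof* Given $\theta$, the difference $D_k=BzO_{k^+}(v)-BzO_{k^-}(v)=\sum_j\omega_j\gamma_{jk}\sigma_{jk}$ has mean $4\varepsilon\theta_k$. Since $\sum_j\omega_j^2\le2^{-w}$, inequality (4) gives
$$\mathbb P(|D_k-4\varepsilon\theta_k|\ge2\varepsilon)\le2\exp(-2\varepsilon^22^w)\le\frac\alpha{2r}.$$
For the last step, (7) and the size of $m^*$ give $2\varepsilon^22^w\ge2^{\sqrt{m^*}/5}\ln(1/\alpha)$ and $r\le2^{\sqrt{m^*}}$.

Stop the simulation if it needs more than $K$ questions. The signs of the estimated differences then give a guess $\hat\theta$ with $\mathbb P(\hat\theta=\theta)\ge1-2\alpha$.

Fix $\theta$, the auxiliary objects and the random choices of the procedure. Let $\mathbb P_\theta$ be the law of the sequence $y$ of answers, and let $\theta^k$ be $\theta$ with its $k$th sign reversed. The variables
$$\zeta_{jk}=\frac{1-\delta\theta_k\sigma_{jk}}{1+\delta\theta_k\sigma_{jk}}-1$$
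are independent, centred and bounded by $3\delta\le1/2$. Put $\mu=\mathbb E[\zeta\mid y]$. The rows remain independent given $y$, because each question concerns one row. Therefore
$$\frac{\mathbb P_{\theta^k}(y)}{\mathbb P_\theta(y)}=\prod_j(1+\mu_{jk}).$$
Since $\mathbb E\mu=0$ and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, the Kullback–Leibler divergences satisfy $\sum_k\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^k})\le\mathbb E\|\mu\|^2$.

For fixed $y$, the inequalities of Jensen and Hoeffding give
$$e^{\|\mu\|^2/(9\delta^2)}\le\mathbb E\big[e^{\langle\mu,\zeta\rangle/(9\delta^2)}\mid y\big]\le\frac{e^{\|\mu\|^2/(18\delta^2)}}{\mathbb P_\theta(y)}.$$
Thus $\|\mu\|^2\le18\delta^2\ln(1/\mathbb P_\theta(y))$. The entropy of $y$ is at most $K\ln2$, so the sum of the divergences is at most $13\delta^2K$.

Now average over everything that was fixed, and over a uniform $k$. The event $\hat\theta=\theta$ has probability at least $1/2$ when $y$ is drawn from $\mathbb P_\theta$. When $y$ is drawn from $\mathbb P_{\theta^k}$, it has probability at most $2\alpha/r$, since a wrong guess differs from the true vector in exactly coordinate $k$ for at most one $k$. The data processing inequality yields
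$$\frac{13\delta^2K}r\ge\frac12\ln\frac r{2\alpha}-\ln2\ge\frac14\ln\frac r\alpha .$$
Substituting the value of $\delta$ completes the proof. □

### 4.2 A monotone function whose swings are hard to find

The additional logarithm in Theorem 4.1(b) comes from the next result.

**Proposition 4.5** *For every large $r$ there are a random non-decreasing function $g:2^{[r]}\to\{0,1\}$ and a random family of marked pairs $(X,k)$, with $k\in X\subseteq[r]$, such that:*

*(i) if $(X,k)$ is marked, then $g(X)=1$ and $g(X\setminus\{k\})=0$;*

*(ii) the mean of $2^{1-r}|\{X:(X,k)\text{ is marked}\}|$ does not depend on $k$ and is at least $c/\sqrt r$;*

*(iii) any $h$ fixed pairs with distinct second components are all marked with probability at most $r^{-h/300}$.*

The function compares a maximum of sparse linear forms with a fluctuating threshold. The first ingredient resembles the random polytopes of Nazarov (2003), written in the Poisson form of de Haan (1984). Sparsity makes many swings of one linear form unlikely. The fluctuating threshold makes swings at distant places unlikely.

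*Proof* Put $q=\lfloor r^{1/10}\rfloor$, $G=q^4$ and $r_0=\lceil r/2\rceil$. Call $X$ *central* if $0\le|X|-r_0<q^5$. Let $\nu_p$ be the law of a subset of $[r]$ that includes each element independently with probability $p$.

*The maximum.* Let $\kappa=1+(e^{1/G}-1)/q$, and let $\Pi$ be a Poisson process on $2^{[r]}\times\mathbb Z$ with intensity $\nu_{1/q}(B)\kappa^{-r_0}e^{-z/G}/G$ at $(B,z)$. Points are counted with multiplicity. The *score* of $(B,z)$ at $X$ is $z+|B\cap X|$.

For $I\subseteq X$ and $y\in\mathbb Z$, summing over $B$ shows that the points with $B\supseteq I$ and score $y$ at $X$ have total intensity
$$\kappa^{|X|-r_0}\rho^{|I|}\,\frac{e^{-y/G}}G,\qquad\rho=\frac{e^{1/G}}{q\kappa}\in\Big[\frac1q,\frac2q\Big].\tag{9}$$
Thus the largest score $\Phi(X)$ exists almost surely, and it is non-decreasing in $X$. For central $X$ we have $1\le\kappa^{|X|-r_0}\le e^2$.

*The threshold.* For $b\in\mathbb Z$, let $\Xi_b$ be a Poisson process on $2^{[r]}$ with intensity $q(1-q^{-2})^{r_0+bq^2-r}\nu_{1/q^2}$. All the processes are independent. Put $b(X)=\lfloor(|X|-r_0)/q^2\rfloor$, and let $Y(X)$ count the points of $\Xi_{b(X)}$ that are subsets of $X$. This is a Poisson variable with mean in $[q,3q]$. Define
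$$\phi(X)=6q\,b(X)+\min\{Y(X),6q\},\qquad g(X)=\mathbf 1\{\Phi(X)+\phi(X)\ge0\}.$$
Both functions are non-decreasing, and $0\le\phi(X)\le6G$ for central $X$.

*The marks.* Call $X$ *tight* if the following three conditions hold:

- $X$ is central and $Y(X)<6q$;
- exactly one point of $\Pi$ has score at least $-\phi(X)-q^3$ at $X$;
- that score equals $-\phi(X)$.

This point $(B,z)$ is the *leader* of $X$. We mark $(X,k)$ if $X$ is tight and $k\in B\cap X$. Removing such a $k$ lowers $\Phi$ and does not raise $\phi$, which proves (i).

*Proof of (ii).* Let $X$ be central and $k\in X$. By Markov's inequality, $Y(X)<6q$ with probability at least $1/2$. Condition on processes $\Xi_b$ for which this holds.

By (9), the points of score at least $-\phi(X)-q^3\ge-7G$ have intensity at most $2e^9$. Those of score $-\phi(X)$ with $k\in B$ have intensity at least $1/(qG)=q^{-5}$. Hence $(X,k)$ is marked with probability at least $cq^{-5}$.

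Since $q^5\le\sqrt r$, at least $cq^52^r/\sqrt r$ central sets contain $k$. This gives the lower bound, and symmetry shows that the mean does not depend on $k$.

*Proof of (iii).* Let $p$ be the probability that $(X_1,k_1),\dots,(X_h,k_h)$ are all marked. We may assume that the $X_t$ are central, and we have $h\le r$. Choose a maximal subfamily whose pairwise Hamming distances exceed $q^3$. Relabel it as $X_1,\dots,X_d$, in order of non-decreasing size. We bound $p$ in two ways.

First, condition on $\Pi$. If $X_t$ is tight, then $Y(X_t)$ equals the fixed number $-\Phi(X_t)-6q\,b(X_t)$. For $t'<t\le d$ we have $|X_t\setminus X_{t'}|\ge q^3/2$. So, among the subsets of $X_t$, those also contained in $X_{t'}$ carry at most a fraction $(1-q^{-2})^{q^3/2}\le e^{-q/2}$ of the intensity of $\Xi_{b(X_t)}$.

The part of $Y(X_t)$ that comes from sets contained in no earlier $X_{t'}$ is therefore Poisson with mean at least $q(1-re^{-q/2})\ge q/2$. It is independent of the remaining part and of $Y(X_1),\dots,Y(X_{t-1})$ jointly. A Poisson variable with mean $\lambda$ has no atom larger than $\lambda^{-1/2}$. Proceeding through $t=1,\dots,d$, we obtain
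$$p\le(2/q)^{d/2}.\tag{10}$$

Second, condition on the processes $\Xi_b$. Two tight sets at distance at most $q^3$ have the same leader. Otherwise, the difference between the scores of the two leaders would be greater than $q^3$ at one set and less than $-q^3$ at the other. This is impossible, since changing one element alters that difference by at most one.

Every $X_t$ is within distance $q^3$ of one of $X_1,\dots,X_d$. So, if all pairs are marked, the partition of $[h]$ according to leaders is determined by its restriction to $[d]$. There are at most $d^d\le r^d$ possible partitions.

Fix one of them, and choose an index $t$ in each class $E$. The leader of that class has score $-\phi(X_t)$ at $X_t$, and its set $B$ contains the $|E|$ distinct elements $k_{t'}$, $t'\in E$. Formula (9) bounds the intensity of such points when these elements lie in $X_t$. An element outside $X_t$ contributes the factor $1/q\le\rho$ in place of $\rho$. In all cases the intensity is at most
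$$e^8G^{-1}(2/q)^{|E|}\le(2/q)^{|E|}.$$
Different classes require different points. For a Poisson process, the expected number of tuples of different points in prescribed sets is the product of the intensities of those sets. Therefore
$$p\le r^d(2/q)^h.\tag{11}$$

For large $r$ we have $(2/q)^{12}\le1/r$. Raising (10) to the power $24/25$ and (11) to the power $1/25$, and multiplying, gives
$$p\le\big(r(2/q)^{12}\big)^{d/25}(2/q)^{h/25}\le r^{-h/300}.\qquad\square$$

### 4.3 Proof of Theorem 4.1

We write $k^{\sigma_{jk}}$ for $k^+$ or $k^-$, according to the sign $\sigma_{jk}$. In (a) and (b) we shall have $r\le1/\varepsilon$ and $\gamma\ge c/\sqrt r$, and in (c) we shall have $\gamma=1$. Thus $\delta\le C\sqrt\varepsilon\le1/6$ in every case, and $r$ is large by (7).

*Part (a).* There is a set $L\subseteq N'$ of at least $\sqrt{n/2}$ players who lie either all in one union or all in different unions. Consider the majority game on a set $F\subseteq L$ of odd size $d$. In both cases, its Banzhaf–Owen value is zero outside $F$ and equals
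$$2^{1-d}\binom{d-1}{(d-1)/2}\ge\frac1{2\sqrt d}$$
on $F$.

Let $r$ be the largest odd integer not exceeding $\min\{\sqrt n/3,1/\varepsilon\}$, and choose the $r$ pairs in $L$. Let $v_j$ be the majority game on $\{k^{\sigma_{jk}}:k\in[r]\}$. The composition is a monotone simple game, and (8) holds with $\gamma\ge1/(2\sqrt r)$. Each evaluation is at most one question about one row. Proposition 4.4 gives
$$Q\ge c\,\varepsilon^{-2}\ln(r/\alpha).\tag{12}$$
If $n\le\varepsilon^{-8}$, then $r\ge n^{1/8}/4$, and (a) follows.

If $n>\varepsilon^{-8}$, let $d$ be the largest odd integer not exceeding $1/(16\varepsilon^2)$. Take the majority game on a uniformly chosen $F\subseteq L$ of size $d$. An estimate with errors below $\varepsilon$ determines $F$. Once its random choices are fixed, the procedure has at most $2^Q$ outputs. Hence
$$2^Q\ge\frac34\binom{|L|}d\ge\frac34\,n^{d/4}.$$
Thus $Q\ge c\,\varepsilon^{-2}\ln n$, which together with (12) proves (a).

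*Part (b).* Put $r=\lfloor\frac12\min\{m^*,1/\varepsilon\}\rfloor$. Choose $r$ unions in $N'$ with at least two players, relabel them $P_1,\dots,P_r$, and take $k^+,k^-\in P_k$. The auxiliary objects are independent copies $g_1,\dots,g_J$ of the function in Proposition 4.5, with their marks.

For $T\subseteq N'$, let $X=\{k\in[r]:P_k\subseteq T\}$. If $T$ splits exactly one chosen union $P_k$, and $(X\cup\{k\},k)$ is marked for $g_j$, set
$$v_j(T)=\mathbf 1\{k^{\sigma_{jk}}\in T\}.$$
We then say that $T$ *consults* the entry $(j,k)$. In all other cases set $v_j(T)=g_j(X)$.

Fix a chosen union $P_k$ and a set of other unions, and regard $v_j$ as a function on $2^{P_k}$. If the corresponding pair is marked, this function is the dictatorship of $k^{\sigma_{jk}}$, by Proposition 4.5(i). Otherwise it is constant or a unanimity game. Players outside the chosen unions have no effect. Hence the composition belongs to $\mathcal G(P)$, and (8) holds with
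$$\gamma_{jk}=2^{1-r}|\{X:(X,k)\text{ is marked for }g_j\}|.$$
By Proposition 4.5(ii), $\gamma\ge c/\sqrt r$.

Fix the random choices of the procedure. It is then a binary decision tree of depth at most $Q$. Each coalition in the tree specifies at most one index $j$ and one pair $(X\cup\{k\},k)$, independently of the game.

Put $K=\lceil900Q/\ln r\rceil$, and suppose that $K$ different entries are consulted. Then some path of the tree contains $K$ coalitions with different $(j,k)$ whose pairs are all marked. There are at most $2^Q$ paths, and at most $2^Q$ sets of coalitions on each. By Proposition 4.5(iii) and the independence of the $g_j$, this event has probability at most
$$4^Qr^{-K/300}\le e^{-Q}.$$

Part (a) gives $Q\ge\ln(2r/\alpha)$ for small $\varepsilon_0$. Thus $e^{-Q}\le\alpha/2$ and $K\le901Q/\ln r$. The procedure can be simulated by asking for each consulted entry once, so Proposition 4.4 gives
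$$\frac Q{\ln r}\ge c\,\varepsilon^{-2}\ln(r/\alpha).$$
Since $\ln r\ge\frac12\ln M$, this proves (b).

*Part (c).* Choose $r=\lceil m^*/2\rceil$ unions and their pairs as in (b). Set $v_j(T)=1$ if $T$ splits exactly one chosen union $P_k$ and contains $k^{\sigma_{jk}}$. Set $v_j(T)=0$ otherwise. For any fixed set of other unions, the induced function on $2^{P_k}$ is
$$\mathbf 1\{k^{\sigma_{jk}}\in S\}-\mathbf 1\{S=P_k\}.$$
Hence (8) holds with $\gamma_{jk}=1$, and Proposition 4.4 with $K=Q$ gives (c). □

## 5 Concluding remarks

For games with non-negative marginal contributions and $v(N)=1$, both values can be estimated for all players at a cost that is logarithmic in $n$. For the Banzhaf–Owen value, (1) is the optimal order on $\mathcal G(P)$ for every partition and accuracy satisfying (7). Theorem 4.1(c) shows that the sign assumption is what permits this gain. When all unions are pairs and the assumption is dropped, order $n\varepsilon^{-2}\ln(n/\alpha)$ cannot be improved in the range (7).

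The results have the following limits.

1. Our errors are measured against $v(N)$, whereas those of Saavedra-Nieves (2023) are measured against the ranges $w_i$. In voting games $v(N)=1$ and the ranges are at most $1$. When the ranges are much smaller than $v(N)$, sampling player by player can be preferable.
2. The constants have not been optimized, and we report no numerical experiments. The improvement concerns the order of growth and need not be visible in games of moderate size.
3. The games in Theorem 4.1(b) need not be monotone on incompatible coalitions. For monotone simple games, our bounds determine the optimal cost under (7) up to a factor $O(\ln M)$. Whether evaluating incompatible coalitions can remove this factor remains open.
4. We do not claim that the bound for the Owen value is optimal.
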